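\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{Zero-Error Thresholds for the Energy and Latency of Fully-Parallel Coding Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the binary erasure channel, fully-parallel coding circuits with block length $n$ and block error probability $2^{-L}$ are known to need Thompson energy $\Omega(n\sqrt{L})$. For deterministic circuits with a fixed schedule, the threshold rate above which this rule holds is determined for every discrete memoryless channel. For encoders it is the zero-error capacity. For decoders it is the zero-error list capacity. At every rate strictly between the two, the least decoding energy is shown to be $\Theta(n\log L)$, provided that $L$ is at least logarithmic in $n$ and at most a small constant times $n$. It is attained with area $O(n)$ and $O(\log L)$ clock cycles. In particular, there is a three-letter channel on which every positive rate below capacity allows exponentially low error with decoding energy $\Theta(n\log n)$, while encoding needs $\Omega(n^{3/2})$. The same two thresholds are obtained for the information-friction model in two or more dimensions.
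\end{abstract}

\section{Introduction}

\IEEEPARstart{B}{lake} and Kschischang \cite{BK}, building on \cite{EGP,GGS,Grover,BK15}, showed that a fully-parallel decoder with block length $n$ and block error probability $2^{-L}$ needs energy $\Omega(n\sqrt L)$ in Thompson's model \cite{Thompson}, and $\Omega(nL^{1/d})$ bit-meters in $d$ dimensions. They outlined the same argument for encoders. The argument rests on one event: the channel erases every symbol that belongs to some subcircuit. On a channel with bounded noise this event may be impossible, even when errors cannot be avoided. We ask for which channels and rates the scaling rule survives, and whether encoders and decoders still obey the same rule.

\begin{defn}
Following \cite{BK}, we call a sequence of codes, encoders and decoders of growing block length $n$ an \emph{$f(n)$-coding scheme} if its block error probability $P_{\mathrm e}$, for a uniform $k$-bit message, is eventually below $f(n)$. Its \emph{rate} is $R=\lim k/n$. We write $L=\log(1/f(n))$ and always assume that $R>0$ and $L\to\infty$.
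\end{defn}

We show that the answer is given by two classical quantities, Shannon's zero-error capacity $C_0$ and Elias's zero-error list capacity $R_\infty\ge C_0$. For deterministic, fully-parallel circuits with a fixed schedule, the least energy scales as follows.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
 & $R<C_0$ & $C_0<R<R_\infty$ & $R>R_\infty$\\ \hline
Decoder, Thompson energy & $\Theta(n)$ & $\Theta(n\log L)$ & $\Omega(n\sqrt L)$\\
Encoder, Thompson energy & $\Theta(n)$ & $\Omega(n\sqrt L)$ & $\Omega(n\sqrt L)$\\
Decoder, bit-meters ($d\ge2$) & $O(n)$ & at most $n(\log\log L)^{O(1)}$ & $\Omega(nL^{1/d})$\\
Encoder, bit-meters ($d\ge2$) & $O(n)$ & $\Omega(nL^{1/d})$ & $\Omega(nL^{1/d})$
\end{tabular}
\end{center}

The upper bounds in the middle column assume $L=\Omega(\log n)$ and $L\le cn$, where $c>0$ depends on the channel and the rate. They are the main result of this paper.

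As an example, consider the channel that adds a fair bit to an input in $\mathbb Z_3$. It has $C_0=0$, and both $R_\infty$ and the Shannon capacity equal $\log(3/2)$. At every rate below capacity, exponentially low error is thus possible with a decoder of linear area that runs for $O(\log n)$ clock cycles. Every encoder with this reliability needs energy $\Omega(n^{3/2})$.

The gap comes from interaction. A part of the decoder sees which candidates the channel has left it, and can ask the rest of the circuit a short question that separates them. The encoder must prepare for every question. The difficulty in the construction is that all the parts in a large region may be uncertain at once, so that the answers are uncertain too.

Section~\ref{sec:prior} reviews earlier work. Section~\ref{sec:thompson} gives the Thompson model lower bounds for decoders, and Section~\ref{sec:upper} gives the construction. Section~\ref{sec:friction} treats information friction and Section~\ref{sec:encoder} treats encoders. Sections~\ref{sec:limits} and~\ref{sec:future} discuss limitations and open questions.

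\emph{Notation:} Logarithms are to base $2$. Constant factors hidden by $O$, $\Omega$ and $\Theta$ may depend on the channel, the rate, the dimension $d$, and the constant in the assumption $L=\Omega(\log n)$.

\section{Prior Related Work: Energy Bounds and List Recovery\label{sec:prior}}

Area-time bounds for coding begin with El Gamal, Greene and Pang \cite{EGP}. Grover, Goldsmith and Sahai \cite{GGS} introduced nested bisections, and Grover \cite{Grover} introduced bit-meters and randomly shifted partitions. We use both ways of dividing a circuit. The bounds of \cite{GGS,Grover,BK15,BK} concern erasure channels and their degraded versions, for which $R_\infty=0$. Recently Blake \cite{Blake26} constructed decoders for a binary symmetric channel that meet the bound of \cite{BK} up to factors polylogarithmic in $n$. We know of no earlier work that relates these energy bounds to $C_0$ \cite{Shannon} or $R_\infty$ \cite{Elias}.

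For two parties, the idea that a receiver should choose the question that separates its candidates appears in Orlitsky's work on interactive communication \cite{Orlitsky}. There the party who answers knows the truth.

Our component codes are subspace design codes, a notion that goes back to \cite{GX,GK}; see \cite{GGH} for a recent account. Lemma~\ref{lem:design} is a simple random version, for which we claim no novelty. Lemma~\ref{lem:fast} is a small-depth version of the expander code algorithm of Hemenway and Wootters \cite{HW}, and its use of equivalence classes of edges is their idea. List recovery of high-rate tensor codes is studied in \cite{HRW}, list decoding in logarithmic depth in \cite{DHIP}, and deterministic list decoding in small space in \cite{FRW}. These works bound queries, time, depth or memory. Our problem is to bound the communication between the parts of a layout, at every scale at once.

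\section{Thompson Model\label{sec:thompson}}

\subsection{Channel and Circuit Model}

Fix a discrete memoryless channel $W$ with finite alphabets $\mathcal X$ and $\mathcal Y$. Let $w\in(0,\frac12]$ be a lower bound on its nonzero transition probabilities. Words $x$ and $y$ are \emph{compatible} if input $x$ produces output $y$ with positive probability.

\begin{defn}
A \emph{zero-error code} is a set of input words, no two of which are compatible with a common output word. The supremum of the rates of such codes is $C_0$. The number $R_\infty$ is defined by
\begin{equation}
2^{-R_\infty}=\min_{P}\max_{y}P\{x:W(y|x)>0\}=\max_{P'}\min_{x}P'\{y:W(y|x)>0\},\label{eq:Rinf}
\end{equation}
where $P$ and $P'$ range over distributions on $\mathcal X$ and $\mathcal Y$. The second equality is the minimax theorem.
\end{defn}

\begin{rem}
We have $R_\infty=0$ exactly when some output letter is possible under every input, that is, when $W$ is a degraded erasure channel. For the channel that adds a biased, nonconstant bit to an input in $\mathbb Z_5$, we have $C_0=\frac12\log5$ \cite{Lovasz} and $R_\infty=\log(5/2)$, and the capacity is larger still. All three columns of the table occur for that channel.
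\end{rem}

We use the circuit model of \cite{BK15,BK}. Nodes and wires are laid out on a square grid, and wires may cross. A node is deterministic, has constant memory, and has at most four wires. In each clock cycle a wire carries one bit in each direction. The occupied area is $A$, the fixed number of clock cycles is $T$, and the energy is $E=AT$.

Circuits are \emph{fully parallel}: the $n$ channel symbols belong to $n$ distinct \emph{channel nodes}, and the $k$ message bits to $k$ distinct \emph{message nodes}. Thus $A\ge n$. If $R<C_0$, copies of one fixed zero-error code give $P_{\mathrm e}=0$ with $O(1)$ energy per symbol at both ends. This accounts for the first column of the table, in either energy model.

\subsection{Definitions and Lemmas}

\begin{defn}
An \emph{$m$-division} of a circuit is a partition of its nodes into subcircuits, each with at most $m$ channel nodes. Subcircuit $i$ has $n_i$ channel nodes and $k_i$ message nodes. We write $B$ for the total number of bits sent between different subcircuits, and put $\xi=P_{\mathrm e}w^{-m}$.
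\end{defn}

\begin{lem}[\cite{GGS}]\label{lem:division}
For each integer $m\ge1$ there is an $m$-division with $B=O(T\sqrt{An/m})$.
\end{lem}
\begin{IEEEproof}
If $m\ge n$, use one subcircuit. Otherwise bisect the channel nodes recursively for $\lceil\log(n/m)\rceil$ stages. By Thompson's theorem \cite{Thompson}, any chosen set of nodes in a circuit of area $A'$ can be bisected by deleting $O(\sqrt{A'})$ wires. The $2^j$ subcircuits present after $j$ stages overlap only at crossings, so their areas sum to at most $2A$. The next stage therefore deletes $O(\sqrt{2^jA})$ wires. Sum over $j$, and note that each wire carries $2T$ bits.
\end{IEEEproof}

The next lemma replaces the event that a whole subcircuit is erased.

\begin{lem}\label{lem:decodercut}
Every $m$-division of a decoder with $\xi<1$ satisfies $B\ge k-nR_\infty+k\log(1-\xi)$.
\end{lem}
\begin{IEEEproof}
Fix a subcircuit $i$, and let $B_i$ be the number of bits it receives. Split the channel output into the part $y_{\mathrm{in}}$ that enters this subcircuit and the rest, $y_{\mathrm{out}}$. For a message $u$, call $(u,y_{\mathrm{out}})$ \emph{safe} if the decoder outputs $u$ for every $y_{\mathrm{in}}$ compatible with the codeword of $u$. Given an unsafe pair, an error has probability at least $w^m$. Hence the pair is safe with probability at least $1-\xi$.

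It follows that the $k_i$ message bits of the subcircuit take at least $(1-\xi)2^{k_i}$ values among safe pairs. For each $y_{\mathrm{in}}$, list the at most $2^{B_i}$ outputs that the subcircuit can produce. Now draw the letters of $y_{\mathrm{in}}$ independently from a maximizing $P'$ in (\ref{eq:Rinf}). Any fixed input word is compatible with $y_{\mathrm{in}}$ with probability at least $2^{-n_iR_\infty}$. So each of the values just counted is on the list with at least this probability. Taking the expected length of the list gives
\[
2^{B_i}\ge(1-\xi)2^{k_i-n_iR_\infty}.
\]
Take logarithms and sum over the at most $k$ subcircuits with $k_i\ge1$.
\end{IEEEproof}

\subsection{Main Lower Bound Results}

\begin{thm}\label{thm:lower}
The decoders of an $f(n)$-coding scheme of rate $R$ satisfy the following.
\begin{enumerate}
\item If $R>C_0$, then $T=\Omega(\log L)$ and $E=\Omega(n\log L)$.
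\item If $R>R_\infty$, then $AT^2=\Omega(nL)$ and $E=\Omega(n\sqrt L)$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Choose
\begin{equation}
m=\left\lfloor\frac{L}{2\log(1/w)}\right\rfloor,\qquad\text{so that}\qquad\xi\le2^{-L/2}\to0.\label{eq:m}
\end{equation}
Each output bit depends on at most $4^{T+1}$ channel symbols. Suppose that $4^{T+1}\le m$. A message that is decoded wrongly from some compatible word then has error probability at least $w^m$. At most a fraction $\xi$ of the messages are of this kind, and the others form a zero-error code. Thus $(1-\xi)2^k\le2^{nC_0}$, which fails for large $n$ if $R>C_0$. This proves the first claim.

If $R>R_\infty$, Lemma~\ref{lem:decodercut} gives $B=\Omega(n)$ for every $m$-division. Lemma~\ref{lem:division} then gives $AT^2=\Omega(nm)$. Multiply by $A\ge n$ and take square roots.
\end{IEEEproof}

\section{Decoders with Linear Area and Logarithmic Latency\label{sec:upper}}

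The decoder will be a tree of regions. Each region keeps an affine space of small dimension that surely contains its part of the codeword. It never writes out a member of that space until the end. It combines the spaces of its subregions by evaluating a few well-chosen parity checks.

\subsection{Definitions and Lemmas}

All vector spaces are over $\F$. A \emph{direction} of an affine space $U$ is a difference of two of its members. A \emph{parametrization} of $U$ is an affine bijection from some $\F^\nu$ onto $U$. If $U$ consists of words, $U|_G$ is its restriction to a set $G$ of positions. A set $S\subseteq G$ \emph{determines} $U|_G$ if $\dim U|_S=\dim U|_G$. The \emph{redundancy} of a linear code is its codimension divided by its length in bits.

Boolean circuits have fan-in two, and objects of variable size are padded with zeros. Fan-out can be bounded at the price of a constant factor in size and depth, plus a depth term logarithmic in the number of outputs \cite{HKP}.

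\begin{lem}\label{lem:LA}
Given $N$ affine equations in $\nu$ unknowns, a Boolean circuit of size polynomial in $N\nu$ and depth $O(\log(2N)\log^{O(1)}(2\nu))$ can select a basis among their linear parts and, if the system is consistent, parametrize its solutions.
\end{lem}
\begin{IEEEproof}
For $N\le2\nu$, this is the theorem that ranks, bases and solutions of linear systems have circuits of polynomial size and polylogarithmic depth \cite{BGH,Mulmuley}. In general, combine the equations along a binary tree, keeping at most $\nu$ independent ones at each vertex. Doing this for all prefixes in parallel shows where the rank increases.
\end{IEEEproof}

For a code $\cD\subseteq(\F^b)^\lambda$, let $\cD^h$ be the set of $h$-tuples of codewords. We regard such a tuple as one word with $\lambda$ coordinates in $(\F^b)^h$.

\begin{lem}\label{lem:design}
If $0<\delta\le\frac14$ and $\delta b\ge4$, then for every $\lambda\ge1$ there is a linear code $\cD=\cD(\lambda,b,\delta)\subseteq(\F^b)^\lambda$ of redundancy at most $3\delta$ such that, for all $h$ and all subspaces $V\subseteq\cD^h$,
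\begin{equation}
\frac1\lambda\sum_{c=1}^{\lambda}\dim V|_c\ \ge\ \delta\min(\dim V,b).\label{eq:design}
\end{equation}
In particular, a nonzero word of $\cD^h$ has at least $\delta\lambda$ nonzero coordinates.
\end{lem}
\begin{IEEEproof}
By passing to a subspace we may assume that $\nu=\dim V\le b$. First let $h=1$, and choose $\lfloor3\delta b\lambda\rfloor$ parity checks uniformly at random. There are at most $2^{2be}$ linear maps $\F^\nu\to\F^b$ of rank $e$, and at most $2^{\nu\lambda}$ ways to choose $\lambda$ ranks. So at most $2^{\nu\lambda(1+2\delta b)}$ subspaces of dimension $\nu$ violate (\ref{eq:design}). Each lies in the code with probability $2^{-\nu\lfloor3\delta b\lambda\rfloor}$. The product of these numbers is at most $4^{-\nu}$, and $\sum_{\nu\ge1}4^{-\nu}<1$.

For general $h$, take the members of $V$ whose first $j-1$ codewords vanish, and let $V_j\subseteq\cD$ be the space of their $j$th codewords. Then $\dim V=\sum_j\dim V_j$ and $\dim V|_c\ge\sum_j\dim V_j|_c$. Apply the case $h=1$ to each $V_j$.
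\end{IEEEproof}

The channel enters the construction only through the next lemma, which is Elias's random coding argument \cite{Elias}.

\begin{lem}\label{lem:short}
Let $0<R'<R_\infty$. There is an integer $\ell\ge1$ such that, for every $\eta>0$ and all large $b_*$, some code with $2^{b_*}$ words of length $n_*=\lfloor b_*/R'\rfloor$ has two properties. Every output word is compatible with at most $\ell$ codewords. Whichever codeword is sent, the output is compatible with more than one with probability at most $\eta$.
\end{lem}
\begin{IEEEproof}
Draw $2^{b_*+1}$ words with independent letters from a minimizing $P$ in (\ref{eq:Rinf}). Put $\mu=2^{b_*+1-n_*R_\infty}$, which is exponentially small in $n_*$. The first property fails with probability at most $|\mathcal Y|^{n_*}\mu^{\ell+1}$, which tends to $0$ for a suitable constant $\ell$. The average probability of an ambiguous output has expectation at most $\mu$. So some code has the first property and average at most $2\mu$. Keep its better half.
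\end{IEEEproof}

The last lemma solves a large linear system in depth proportional to the logarithm of its size. General linear algebra would give a higher power of the logarithm.

\begin{lem}\label{lem:fast}
Let $K$ be a power of two, let $r$ and $1/\delta$ be integers, both at least $4$, and let $b>r/\delta$. There is a linear code $\cM\subseteq\cD(K,b,\delta)$ of redundancy at most $9\delta$ with the following property. For every $h$, a Boolean circuit of size $(Kbh)^{O(1)}$ and depth $(r/\delta)^{O(1)}\log(Kbh)$ takes injective affine maps $\phi_c:\F^{\nu_c}\to(\F^b)^h$, with $\nu_c\le r$ for $1\le c\le K$, and parametrizes
\[
Z=\{(z_1,\ldots,z_K):(\phi_1(z_1),\ldots,\phi_K(z_K))\in\cM^h\}
\]
whenever $Z$ is nonempty. Moreover, $\dim Z\le r/\delta$.
\end{lem}
\begin{IEEEproof}
The dimension bound follows from (\ref{eq:design}). Put $\Lambda=2^{r/\delta+1}$ and $\gamma=\delta^2/(64\Lambda r)$. Let $D$ be the least power of two with $D\ge4/\gamma^2$, so that $\log D=O(r/\delta)$. If $K\le D^2$, take $\cM=\cD(K,b,\delta)$ and use Lemma~\ref{lem:LA}. Assume now that $K>D^2$.

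\emph{The code.} For every $D\ge3$ and even $N$ there is a $D$-regular bipartite multigraph on $N$ vertices whose second eigenvalue is at most $2\sqrt{D-1}$ \cite{MSS}. Take $N=2K/D$ and identify the edges with the $K$ coordinates. Let $\cM$ consist of the words of $\cD(K,b,\delta)$ whose restriction to the edges at each vertex lies in $\cD(D,b,\delta)$. Its redundancy is at most $3\delta+6\delta$.

The eigenvalue bound shows that a vertex set $X'$ spans at most $\frac12D|X'|(|X'|/N+\gamma)$ edges. Hence, for any $\rho\ge\gamma$ and $X\subseteq X'$,
\begin{equation}
\text{if each vertex of $X$ has at least $4\rho D$ edges into $X'$, then }|X'|\ge\min(2|X|,\rho N).\label{eq:expand}
\end{equation}
Indeed, $X'$ then spans at least $2\rho D|X|$ edges, and it spans at most $\rho D|X'|$ if $|X'|\le\rho N$.

\emph{Local solutions.} Pad each $z_c$ with zeros to $r$ bits. At each vertex $v$, use Lemma~\ref{lem:LA} to parametrize the space $Z_v$ of tuples $(z_c)_{c\ni v}$ that satisfy the constraint at $v$. By (\ref{eq:design}), $\dim Z_v\le r/\delta$.

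\emph{Equal bits.} Do the following for all bit indices $u\le r$ in parallel. Call two edges $c,c'$ at $v$ \emph{twins} if $z_{c,u}=z_{c',u}$ throughout $Z_v$. There are at most $\Lambda$ affine functions on $Z_v$, so the edges at $v$ fall into at most $\Lambda$ classes of twins. The \emph{ball} of an edge is the set of edges reached from it in at most $\log K$ twin steps. All balls can be computed in depth $O(\log D\log K)$. Call an edge \emph{rich} if its ball has at least $K/D^2$ edges.

We claim that all but $8\gamma\Lambda K$ edges are rich. For the analysis only, repeatedly find a nonempty class with fewer than $4\gamma D$ remaining edges, and delete those edges from the graph. At most $N\Lambda\cdot4\gamma D=8\gamma\Lambda K$ edges are deleted. Fix a surviving edge, and let $X_j$ be the set of ends of the survivors within $j$ twin steps of it. Each vertex of $X_j$ has at least $4\gamma D$ edges into $X_{j+1}$. By (\ref{eq:expand}), $|X_{\log K}|\ge\gamma N$. The ball thus has at least $\gamma N/2\ge K/D^2$ edges, which proves the claim.

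Join two rich edges if their balls meet. This auxiliary graph has no independent set larger than $D^2$. It therefore has at most $D^2$ components, each of diameter less than $2D^2$. They are found by $O(\log D)$ Boolean matrix squarings, each of depth $O(\log K)$. For $z\in Z$, the bit $z_{c,u}$ is constant on each component. Introduce one variable for each component and each $u$, and call the resulting vector $\omega$. It has at most $rD^2$ bits.

\emph{The remaining edges.} Call an edge $c$ \emph{known} once $z_c$ has been written as an affine function of $\omega$, valid for all $z\in Z$. The edges that are rich for every $u$ are known. This leaves at most $8\gamma\Lambda rK=\delta^2K/8$ unknown edges.

If fewer than $\delta D$ edges at $v$ are unknown, then the known ones determine them on $Z_v$, by the last statement of Lemma~\ref{lem:design}. In one round, all such vertices make their edges known. This is linear algebra on matrices of order $O(rD^2)$, so a round has depth $(r/\delta)^{O(1)}$.

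Let $Y_j$ be the set of vertices with at least $\delta D$ unknown edges after $j$ rounds. These sets decrease, and $|Y_0|\le\delta N/8$. An edge still unknown after round $j+1$ has both ends in $Y_j$. By (\ref{eq:expand}) with $\rho=\delta/4$, we get $|Y_{j+1}|\le|Y_j|/2$. So every edge is known after $\log K+1$ rounds.

We now have an affine map $\Psi$, in at most $rD^2$ variables, whose image contains $Z$. Use Lemma~\ref{lem:LA} to solve the equations $\Psi(\omega)\in Z$, and again to find a basis for the directions of the image of the solution set.
\end{IEEEproof}

\subsection{Code Construction}

Fix $0<R<R'<R_\infty$, and take $\ell$ from Lemma~\ref{lem:short}. Let $t\ge36$ be an even absolute constant, to be chosen in the proof of Theorem~\ref{thm:upper}. Choose a small $\delta>0$, with $1/\delta$ an integer, such that
\begin{equation}
(1-3\delta)\bigl(1-(6t+18)\delta\bigr)R'>R.\label{eq:rate}
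\end{equation}
The size of the code is governed by a large integer $a$. Define
\begin{gather*}
\delta_i=\frac{\delta}{(i+1)^2},\qquad r_i=\frac{\ell}{\delta}\,\delta_i^{-t},\qquad\hat r_i=\frac{r_{i+1}}{\delta_i},\qquad b=\lceil\log a\rceil^{3t},\\
a_0=a,\qquad a_{i+1}=a_i-\lceil a_i/t\rceil,\qquad s_i=2^{a_i},\qquad K_i=(s_i/s_{i+1})^t.
\end{gather*}
Let $I$ be the last index with $s_I\ge b$. Since $a_i\le a(1-1/t)^i$, we have $I=O(\log a)$. For large $a$ and all $i\le I$,
\begin{equation}
2^t\le r_i\le\hat r_i<b\le s_I\le b^2,\qquad s_i\le K_i\le2^ts_i,\qquad\delta_I^{-3}\le\sqrt b.\label{eq:params}
\end{equation}

\begin{defn}
The \emph{positions} are the points of the cube $\{1,\ldots,s_0\}^t$. Each holds a \emph{symbol} in $\F^b$. For $0\le i\le I$, the cube is divided into subcubes of side $s_i$, called \emph{blocks of level $i$}. Blocks of level $I$ are \emph{tiles}. Any other block of level $i$ has $K_i$ \emph{children} of level $i+1$. A \emph{line} of a block is a set of $s_i$ of its positions that differ in one coordinate only. A \emph{column} of a block consists of the $K_i$ positions that have the same location within its children.
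\end{defn}

The cube only indexes the symbols. The circuit will be planar.

The \emph{outer code} is defined by two kinds of constraint. Each line of a block of level $i\le I$ must lie in $\cD(s_i,b,\delta_i)$. Each column of a block of level $i<I$ must lie in the code of Lemma~\ref{lem:fast} with parameters $K_i$, $r_{i+1}$ and $\delta_i$. The total redundancy is at most $\sum_i(3t+9)\delta_i\le(6t+18)\delta$. The message occupies a fixed information set of this binary linear code.

Take the short code of Lemma~\ref{lem:short} with $\eta=1/(2r_0)$ and a constant $b_*>4\ell/\delta$. To send a symbol, map it linearly and injectively into $\cD(\lambda,b_*,\delta)$, where $\lambda=\lceil b/((1-3\delta)b_*)\rceil$. Send each of the $\lambda$ coordinates with the short code. The block length is $n_a=s_0^t\lambda n_*$. By (\ref{eq:rate}), the rate exceeds $R$ by a fixed margin for large $a$.

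Each received short word gives a list of at most $\ell$ compatible values. Let $U_p$ be the affine space of symbols at position $p$ whose $\lambda$ coordinates all lie in the affine hulls of their lists. It always contains the transmitted symbol. If a fraction $\theta_p$ of these lists have more than one member, then (\ref{eq:design}) and $b_*>\ell/\delta$ give
\begin{equation}
e_p:=\dim U_p\le\ell\theta_p/\delta.\label{eq:ep}
\end{equation}
We write $\bar e(G)$ for the average of $e_p$ over a set $G$ of positions.

\subsection{Decoder Construction}

For each block $Q$ of level $i$, the decoder forms an affine space $U_Q$ of words on $Q$ with three properties.
\begin{itemize}
\item[(P1)] $U_Q$ contains the transmitted word on $Q$. It lies in the product of the spaces of the children of $Q$, or in $\prod_{p\in Q}U_p$ if $Q$ is a tile.
\item[(P2)] $\dim U_Q\le\delta_i^{-t}\bar e(Q)$. In particular, $\dim U_Q\le r_i$.
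\item[(P3)] If $i<I$, every nonzero direction of $U_Q$ is nonzero on at least $\delta_iK_i$ children.
\end{itemize}
We first show how to locate a violated constraint when a space is too large for (P2).

\begin{defn}
A \emph{$j$-flat} of $Q$ is a subset obtained by fixing all but $j$ coordinates. Given one of its free coordinates, its $s_i$ \emph{slices} are obtained by fixing that coordinate as well. For an affine space $U\subseteq\prod_{p\in Q}U_p$, a $j$-flat $G$ is \emph{overfull} if $\dim U|_G>\delta_i^{-j}\bar e(G)$.
\end{defn}

A single position is never overfull. So if $Q$ is overfull, we can move to an overfull slice repeatedly, and within $t$ moves we reach an overfull flat that has no overfull slice along a chosen free coordinate.

\begin{lem}\label{lem:prune}
Let $G$ be such a flat, and let $S\subseteq G$ determine $U|_G$. Consider the lines through the points of $S$ along the chosen coordinate. Some member of $U$ violates the constraint on one of these lines.
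\end{lem}
\begin{IEEEproof}
Suppose not. The directions of $U$, restricted to these lines, then form a subspace $V$ of $\cD(s_i,b,\delta_i)^h$ for some $h$. The lines lie in $G$ and cover $S$, so $\dim V=\dim U|_G$. Each coordinate of $V$ lies within one slice $H$. If $G$ is a $j$-flat, (\ref{eq:design}) gives
\[
\min(\dim U|_G,b)\le\frac1{\delta_is_i}\sum_H\dim U|_H\le\delta_i^{-j}\bar e(G).
\]
The right side is at most $r_i<b$. Hence $G$ is not overfull, a contradiction.
\end{IEEEproof}

For a tile $Q$, let $U_Q$ consist of all members of $\prod_{p\in Q}U_p$ that satisfy its line constraints. Then (P1) holds, and (P2) holds by Lemma~\ref{lem:prune}. We parametrize $U_Q$ by a fixed circuit applied to the channel outputs of the tile.

Every block has a piece of hardware called its \emph{unit}. The unit of a block other than a tile represents $U_Q$ only by the affine maps from its own parameter to the parameters of its children. It learns about symbols by queries.

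\begin{defn}
A \emph{query} to $Q$ names a flat $G$ and one of its free coordinates. The answer gives three things for each slice $H$: the number $\sum_{p\in H}e_p$; a nonempty set of at most $\max(1,\dim U_Q)$ positions that determines $U_Q|_H$; and the affine maps from the parameter of $Q$ to the symbols at those positions.
\end{defn}

From the answer, Lemma~\ref{lem:LA} tells us which slices are overfull and whether $G$ is. It also gives at most $\dim U_Q$ positions that determine $U_Q|_G$. If $G$ is a line, the answer gives the map to every symbol on it, and we say that these symbols are \emph{read}.

A tile answers a query from its channel outputs. Any other unit passes the query on to the children that meet $G$. For each slice it adds the returned numbers and composes the returned maps with its stored maps. It then keeps positions that carry a basis of the resulting linear forms, or one arbitrary position if all these forms vanish. At level $i$ this takes a Boolean circuit of
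\begin{equation}
\text{size }s_i^{O(1)}\quad\text{and depth }\hat r_i^{\,O(1)}a_i.\label{eq:cost}
\end{equation}
The same holds for a provisional space of dimension at most $\hat r_i$. By (\ref{eq:params}), the exponents do not depend on $t$.

A \emph{sweep} is one such pass down and up the tree, in which each block receives \emph{at most one} query. This restriction keeps small blocks from becoming congested.

\begin{lem}\label{lem:stage}
Let $Q$ have level $i<I$, and suppose that (P1)--(P3) hold for its descendants. Its unit can form a space $U_Q$ satisfying (P1)--(P3) in a fixed number of steps. Each step consists of at most one sweep and a circuit obeying (\ref{eq:cost}). The number of steps is $O(\hat r_i^{\,2})$ if $i\le I-4$, and $b^{O(1)}$ otherwise. All exponents are independent of $t$.
\end{lem}
\begin{IEEEproof}
\emph{Choosing columns.} We first find a set $S$ of at most $K_ir_{i+1}$ locations within a child that determines the space of every child at once. We also read these locations in every child.

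If $i>I-4$, take the union of determining sets for the children, and read it one location at a time. Here $s_i\le b^{16}$, so this takes $b^{O(1)}$ sweeps.

If $i\le I-4$, call the descendants of $Q$ of level $i+4$ \emph{cells}. Wire the unit of $Q$ directly to the units of its descendants down to the cells. This takes $s_i^{O(1)}$ wires. The unit collects their stored maps. With one sweep it also collects a determining set for each cell, with the maps to its symbols.

By (P1) and (P3), a nonzero direction of a child is nonzero on at least
\[
\prod_{j=1}^3\delta_{i+j}K_{i+j}\ \ge\ \delta_I^3\bigl(s_i^{1-3/t}/8\bigr)^3\ \ge\ s_i^{9/4}/512\ \ge\ 2K_i^2
\]
cells, where we used (\ref{eq:params}), $t\ge36$ and large $a$. Fix a prime $q$ between $K_i^2$ and $2K_i^2$.

Start with $S$ empty, and perform the following round $r_{i+1}$ times. For each child $c\in\{1,\ldots,K_i\}$ that $S$ does not yet determine, find a nonzero direction $v_c$ that vanishes on $S$. List the locations, within the child, of the first $q$ cells on which $v_c$ is nonzero. For $\alpha,\alpha'\in\mathbb Z_q$, let child $c$ select entry $\alpha c+\alpha'$ of its list, counted modulo $q$.

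For uniform $(\alpha,\alpha')$, the entries selected by two children are independent and uniform. They give the same location with probability at most $1/q$. As $\binom{K_i}{2}<q$, some pair $(\alpha,\alpha')$ makes all the selected locations distinct. The unit tries all pairs in parallel and takes the first that works.

In the cell selected by $c$, choose a position of the determining set at which $v_c$ is nonzero, and add its location to $S$. The new locations lie in distinct cells. One sweep, started at the cells, therefore reads all of them in all children. Each round lowers the dimension of the directions vanishing on $S$ in every child not yet determined. So $r_{i+1}$ rounds suffice. A round uses only Lemma~\ref{lem:LA}, counting and selection among $s_i^{O(1)}$ objects, so it obeys (\ref{eq:cost}).

\emph{Merging.} Let $U$ consist of the members of the product of the children's spaces that satisfy the column constraints at $S$. The map from each child's parameter to its symbols on $S$ is injective. Lemma~\ref{lem:fast} thus parametrizes $U$ within the cost (\ref{eq:cost}), and gives $\dim U\le\hat r_i$. The space $U$ satisfies (P1). It satisfies (P3) by the last statement of Lemma~\ref{lem:design}.

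\emph{Pruning.} If $Q$ is overfull for $U$, use at most $t$ sweeps to reach a flat as in Lemma~\ref{lem:prune}. Read the at most $\hat r_i$ lines given by that lemma, one per sweep. Impose their constraints on $U$ by Lemma~\ref{lem:LA}. This lowers $\dim U$ and preserves (P1) and (P3). Repeat $\hat r_i$ times, leaving $U$ unchanged whenever $Q$ is not overfull. The final space satisfies (P2).
\end{IEEEproof}

The decoder applies Lemma~\ref{lem:stage} for $i=I-1,\ldots,0$, treating the blocks of each level in parallel. It then sets the parameter of the whole cube to zero and passes parameters down the tree. The tiles write out their symbols, which include the message bits.

\subsection{Main Upper Bound Results}

\begin{thm}\label{thm:upper}
For every $0<R<R_\infty$ there is a $c>0$ with the following property. If $L=\Omega(\log n)$ and $L\le cn$, there is an $f(n)$-coding scheme of rate $R$, with a code for every large $n$, whose decoders have
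\[
A=O(n),\qquad T=O(\log L),\qquad E=O(n\log L).
\]
\end{thm}
\begin{IEEEproof}
We first analyze the code of length $n_a$. Note that $a=\Theta(\log n_a)$ and that every fixed power of $b$ is $o(a)$.

\emph{Error probability.} Let $\theta$ be the fraction of all short words whose list has more than one member. By (P2) and (\ref{eq:ep}), the space of the whole cube has dimension at most $r_0\theta$. If $\theta<1/r_0$, it is a single word, which by (P1) is the transmitted one. Given the message, the short words are ambiguous independently, each with probability at most $1/(2r_0)$. By Hoeffding's inequality, every message has error probability at most $2^{-c'n_a}$, for a constant $c'>0$.

\emph{Tiles.} Every operation of a tile is a function of its channel outputs and of one query or parameter. By Lemma~\ref{lem:LA}, one Boolean circuit of size $g=b^{O(1)}$ computes this function for any tile. Here the exponent depends on $t$, and we take $g\ge b$. A separate copy for each tile would exceed linear area, so we share copies.

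Each tile keeps its channel outputs, its query and its result in a shift register of $O(s_I^tb)$ bits. Lay out this register, with a tree for its control signals, as an H-tree of area $O(s_I^tb)$. Let $i^*$ be the last level with $s_{i^*}\ge g$, so that $s_{i^*}\le g^2$. Within each block of level $i^*$, chain the registers into a ring that passes through one copy of the circuit. The ring holds $b^{O(1)}$ bits. One rotation, with a pause for each tile, serves all its tiles in $b^{O(1)}$ clock cycles.

The ring and its control tree add $O(K_i)$ nodes and wires to a unit of level $i$. The shared circuit adds $O(g)=O(s_{i^*})$ to a unit of level $i^*$.

\emph{Clock cycles.} We have $\hat r_j=O((j+1)^{2t+2})$ and $a_j\le a(1-1/t)^j$. By (\ref{eq:cost}), one step at level $i$, including its sweep, takes at most
\[
\sum_{j\ge i}(j+2)^{O(1)}a(1-1/t)^j+b^{O(1)}\le(i+2)^{O(1)}a(1-1/t)^i+b^{O(1)}
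\]
clock cycles. A level $i\le I-4$ uses $(i+2)^{O(1)}$ steps. The other levels take $b^{O(1)}$ cycles in all, since there $a_i=O(\log b)$. The final downward pass costs no more than a sweep. Hence
\[
T\le a\sum_{i\ge0}(i+2)^{O(1)}(1-1/t)^i+b^{O(1)}=O(a).
\]

\emph{Area.} The whole computation has $b^{O(1)}$ steps, with an exponent independent of $t$. Give each unit separate circuits and registers for each step in which it acts. The schedule is fixed, so counters of $O(\log a)$ bits can control them. A unit of level $i$, with its wires to descendants, then has at most $s_i^\kappa$ nodes and wires for large $a$. The constant $\kappa$ is independent of $t$. We now fix $t\ge2\kappa+2$.

A node or a wire can be added to a layout by inserting $O(1)$ rows and columns \cite{Leiserson}. Arrange the layouts of the children of a block in a square array, and then add its unit. The side $\sigma_i$ of the layout of a block of level $i$ satisfies
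\[
\sigma_I=O\bigl(s_I^{t/2}\sqrt b\bigr),\qquad\sigma_i\le\sqrt{K_i}\,\sigma_{i+1}+O(s_i^\kappa).
\]
Dividing by $s_i^{t/2}$ and summing gives $\sigma_0/s_0^{t/2}=O(\sqrt b+\sum_is_i^{-1})=O(\sqrt b)$. So $A\le\sigma_0^2=O(s_0^tb)=O(n_a)$.

\emph{General error probability.} Given $n$, take the least $n_a$ with $c'n_a\ge L+\log n$. The ratios $n_{a+1}/n_a$ are bounded, so $n_a=O(L+\log n)$. Use $\lfloor n/n_a\rfloor$ copies of the code side by side. The error probability is below $n2^{-c'n_a}\le f(n)$. The area is $O(n)$, and $T=O(\log n_a)=O(\log L)$. Fewer than $n_a$ channel uses are wasted, so the rate still exceeds $R$ if $c$ is small. Fix the surplus message bits to zero.
\end{IEEEproof}

\begin{cor}\label{cor:tight}
Let $C_0<R<R_\infty$, and let $L$ be as in Theorem~\ref{thm:upper}. The least decoding energy of an $f(n)$-coding scheme of rate $R$ is $\Theta(n\log L)$. One scheme attains the optimal orders of area and of latency together. In particular, the least decoding energy is $\Theta(n\log n)$ for $f(n)=2^{-cn}$, and $\Theta(n\log\log n)$ when $f(n)$ is a fixed negative power of $n$.
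\end{cor}
\begin{IEEEproof}
Combine Theorem~\ref{thm:upper} with $A\ge n$ and the first part of Theorem~\ref{thm:lower}.
\end{IEEEproof}

\section{Information Friction in $d$-Dimensional Circuits\label{sec:friction}}

In the model of \cite{Grover,BK}, nodes of constant memory occupy distinct points of $\mathbb Z^d$. The computation is a sequence of one-bit transmissions, whose senders and receivers are fixed in advance. The energy $\beta$, in bit-meters, is the sum of the Euclidean lengths of the transmissions. Lemma~\ref{lem:decodercut} holds in this model with the same proof.

\begin{lem}\label{lem:cubes}
For each integer $m\ge1$, a bit-meters circuit has an $m$-division with $B\le\sqrt d\,\beta/\lfloor m^{1/d}\rfloor$.
\end{lem}
\begin{IEEEproof}
Divide $\mathbb Z^d$ into cubes of side $s=\lfloor m^{1/d}\rfloor$, with a uniformly random shift. A transmission along a vector $v$ joins different cubes with probability at most $\|v\|_1/s\le\sqrt d\,\|v\|_2/s$. Some shift does at least as well as the average.
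\end{IEEEproof}

\begin{thm}\label{thm:friction}
Let $d\ge2$. If $R>R_\infty$, the decoders of every $f(n)$-coding scheme of rate $R$ have $\beta=\Omega(nL^{1/d})$. If $R$ and $L$ are as in Theorem~\ref{thm:upper}, some such scheme has decoders with $\beta\le n(\log\log L)^{O(1)}$.
\end{thm}
\begin{IEEEproof}
For the lower bound, choose $m$ as in (\ref{eq:m}) and combine Lemmas~\ref{lem:decodercut} and~\ref{lem:cubes}.

For the upper bound, place the decoder of Theorem~\ref{thm:upper} in a coordinate plane. Give each tile its own circuit, and omit the rings and counters. Now $\sigma_I=b^{O(1)}$, so the total wire length is $nb^{O(1)}$. A wire carries one bit each time the Boolean circuit containing it is evaluated, which happens at most $b^{O(1)}$ times. Finally, $b=(\log\log L)^{O(1)}$.
\end{IEEEproof}

\section{Encoder Lower Bounds\label{sec:encoder}}

As in \cite{GGS,Grover,BK}, we count the bits that leave each subcircuit of the encoder. The messages that these bits fail to distinguish must, with few exceptions, form a zero-error code on the subcircuit's own outputs. This is why the threshold for encoders is $C_0$.

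\begin{thm}\label{thm:encoder}
If $R>C_0$, then whatever decoders are used, the encoders of an $f(n)$-coding scheme of rate $R$ have $AT^2=\Omega(nL)$ and $E=\Omega(n\sqrt L)$ in the Thompson model, and $\beta=\Omega(nL^{1/d})$ in the bit-meters model.
\end{thm}
\begin{IEEEproof}
Choose $m$ as in (\ref{eq:m}), and take any $m$-division. Call a message \emph{good} if its error probability is below $w^m/2$. By Markov's inequality, at least $(1-2\xi)2^k$ messages are good.

Suppose that subcircuit $i$ sends out $B_i$ bits. Classify the messages by these bits and by the $k-k_i$ message bits outside the subcircuit. Within a class, the codewords agree outside the subcircuit.

Suppose that the inside parts of the codewords of two messages in one class are compatible with a common word $y_{\mathrm{in}}$. Each message produces $y_{\mathrm{in}}$ with probability at least $w^m$, and $y_{\mathrm{out}}$ has the same distribution under both. Their error probabilities then sum to at least $w^m$, so they are not both good.

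Hence a class contains at most $2^{n_iC_0}$ good messages, and
\[
(1-2\xi)2^k\le2^{k-k_i+B_i+n_iC_0}.
\]
Take logarithms and sum over the subcircuits with $k_i\ge1$. This gives $B\ge k-nC_0+k\log(1-2\xi)=\Omega(n)$. The bounds follow from Lemmas~\ref{lem:division} and~\ref{lem:cubes} and from $A\ge n$.
\end{IEEEproof}

\section{Limitations of Results\label{sec:limits}}

The construction is asymptotic and its constants are very large. Its component codes are chosen by a probabilistic argument, so we show only that the circuits exist. We do not optimize the error exponent $c$. We do not determine the energy at the two threshold rates, and we prove no upper bounds for the entries of the table marked $\Omega$.

The savings depend on transition probabilities that are exactly zero. If every transition has a fixed positive probability, however small, then $R_\infty=0$ and the rule of \cite{BK} applies at all rates.

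As in \cite{BK}, a bit crosses any wire in one clock cycle, and channel nodes may lie in the interior of the layout. The bound $T=O(\log L)$ counts clock cycles and not propagation time. The bit-meters bounds do not depend on wire delay. Serial circuits, and circuits whose schedule depends on the input, are not covered.

\section{Future Work\label{sec:future}}

For $C_0<R<R_\infty$, we do not know whether a decoder with a fixed schedule can use $O(n)$ bit-meters as $L\to\infty$. Our decoder returns to the channel outputs a slowly growing number of times. It would be interesting to know whether this is necessary.

A second question is how the constant in Corollary~\ref{cor:tight} grows as $R$ approaches $R_\infty$. This would describe the passage from $n\log L$ to $n\sqrt L$.

\end{document}
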